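# Transformer vs. MLP-Mixer: The Exact Expressive Gap and the Depth That Closes It

Claude

*Autonomous unpublished manuscript*

## Abstract

Navon and Bronstein compared linearized transformers with square-activation MLP-mixers of equal depth $p$ and equal parameter budget. They bounded the ratio of the log separation ranks from below by $\Omega((3/2)^p)$. They left open whether their mixer bound is tight, and how deep a mixer must be to catch up. We settle both questions and find the leading constant of the ratio. For fixed depth and sequence length, the ratio converges to $(3^p-1)/2^p$ as the budget grows. With $n$ tokens and transformer width $m\ge n$, its maximum over all depths is $\Theta((nm)^{1-\log_3 2}/\ln m)$, and at large depth it is bounded. A mixer with $\lceil p\log_2 3\rceil+1$ layers overtakes every depth-$p$ transformer of the same large budget. When $3^p=o(nm)$, a mixer with at most $p\log_2 3-2$ layers does not. Permutations between mixer layers give no gain to leading order.

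## 1. Introduction

The MLP-mixer [5] replaces the attention layers of the transformer [14] by fully connected layers that act alternately on tokens and on channels. Navon and Bronstein [1] measured the cost of this replacement by the separation rank. Their main theorem says that, at equal depth $p$ and equal budget, the log separation rank of transformers exceeds that of mixers by a factor $\Omega((3/2)^p)$.

That theorem combines an upper bound for mixers with a lower bound for transformers that requires $3^p<m$, where $m$ is the width. Three questions remain.

1. What is the true size of the gap, and up to which depth does it last?
2. Do permutations between the layers help a mixer?
3. How many layers does a mixer need to close the gap?

The last question is posed in [1], where a depth factor below $\log_2 3$ is shown to be insufficient.

To answer them, we find the exact exponent of the separation rank for both classes. The table gives the exponents and the gap for fixed $p\ge3$, with $n=m^{\gamma}$ tokens, $0\le\gamma\le1$, and $m\to\infty$. Its last two rows concern growing depth.

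| | From the bounds in [1] | This paper |
|---|---|---|
| $\log_m$ of mixer rank | $\le(2+2\gamma)2^p$ | $=(2+\gamma)2^{p-2}$ |
| $\log_m$ of transformer rank | $\ge 3^{p-2}$ | $=(3^p-1)/2$ |
| Gap | $\ge\frac{1}{18(1+\gamma)}(3/2)^p$ | $=\frac{2}{2+\gamma}\cdot\frac{3^p-1}{2^p}$ |
| Depths covered by the estimate | $3^p<m$ | $3^p\le 2nm+1$ |
| Mixer depth that suffices | open | $\lceil p\log_23\rceil+1$ |

Our answers are as follows. (1) The gap peaks at $3^p\asymp nm$. For $n=m$ the peak is, up to a logarithm, the square of the largest gap in the range $3^p<m$. (2) Permutations raise the log rank of a mixer of width $w$ by a factor of at most $1+O(1/\ln w)$. (3) For $3^p=o(nm)$, the required depth is within two layers of $p\log_2 3$.

## 2. Related works

The separation rank comes from numerical analysis [6] and was applied to convolutional networks by Cohen and Shashua [7]. Levine et al. [2] introduced the linearized transformer studied here. For fixed depth they placed the exponent of its rank between $3^{p-2}$ and $(3^p-1)/2$. Wies et al. [3] studied the effect of the input embedding. We take from these two papers the use of monomial counts and of generic weights. Gai, Li and Zhang [4] recently determined the depth that linear attention needs to represent a given polynomial in the Gram matrix. They allow unrestricted width, whereas the budget here limits it.

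The closest work is [1]. We know of no earlier matching lower bound for its mixers.

Our lower bounds use two classical tools. For mixers we use Reznick's theorem that powers of a sum of squares have catalecticant matrices of full rank [8]; see also [9]. For transformers we use the decomposition of polynomials on matrices into irreducible modules [11, 12], together with a case of the plethystic Murnaghan–Nakayama rule [10].

## 3. Problem formulation

An input is a matrix $X\in\mathbb R^{n\times w}$ whose rows are tokens. The length $n$ is even, and $w$ is the width.

### 3.1. MLP-mixer formulation

**Definition 3.1** ([1]). A *mixer* of depth $p$ is a composition of layers $l=1,\dots,p$ of the form

$$X\mapsto\begin{cases}\sigma_2\big(W_l\,\pi_l(X)\big)+\epsilon_l\,\pi_l'(X),& l\text{ odd},\quad W_l\in\mathbb R^{n\times n},\\[2pt] \sigma_2\big(\pi_l(X)\,W_l\big)+\epsilon_l\,\pi_l'(X),& l\text{ even},\quad W_l\in\mathbb R^{w\times w}.\end{cases}$$

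Here $\sigma_2$ squares every entry, $\pi_l$ and $\pi_l'$ permute the $nw$ entries, and $\epsilon_l\in\{0,1\}$. The mixer is *plain* if all its permutations are the identity. It has $\lceil p/2\rceil n^2+\lfloor p/2\rfloor w^2$ parameters.

### 3.2. Relaxing assumptions

We keep the relaxations of [1]. Mixers have square activations and no normalization. Transformers have no softmax, ReLU or normalization, so their feed-forward maps are linear and are omitted.

**Definition 3.2** ([1, 2]). A *transformer* of depth $p$ with $H$ heads, where $H$ divides $w$, is a composition of $p$ layers

$$X\mapsto \epsilon X+\sum_{h=1}^H (XW^Q_h)(XW^K_h)^\top(XW^V_h)(W^O_h)^\top .$$

Each layer has its own $\epsilon\in\{0,1\}$ and its own $w\times(w/H)$ weight matrices. There are $4pw^2$ parameters.

We write $\mathcal F^{MM}_{B,p}$ and $\mathcal F^{T}_{B,p}$ for the classes of mixer and transformer architectures on $n$ tokens with depth $p$ and at most $B$ parameters.

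## 4. Separation-rank

### 4.1. Introducing the separation rank

Let $(I,J)$ be a partition of the tokens into two equal halves. The separation rank $\operatorname{sep}(f)$ of a scalar function $f$ is the least $R$ such that

$$f(X)=\sum_{r=1}^R g_r(X_I)\,g_r'(X_J)$$

for some functions $g_r,g_r'$.

### 4.2. Extending the separation rank

Fix an architecture. For each output entry and each balanced partition, take the largest separation rank over all weights. Following [1], $\operatorname{inf-sep}$ and $\operatorname{sup-sep}$ are the minimum and maximum of these numbers. For a class, each of the two quantities is maximized over the architectures in the class.

By Lemma 5.2(i) below, each separation rank is the rank of a matrix that depends polynomially on the weights. Almost every choice of weights therefore attains all the maxima at once. In a lower bound we may thus choose the weights after the entry and the partition.

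### 4.3. Expressive gap definition

The main theorem of [1] concerns the ratio

$$\Gamma=\frac{\ln\operatorname{inf-sep}(\mathcal F^T_{B,p})}{\ln\operatorname{sup-sep}(\mathcal F^{MM}_{B,p})}.$$

Let $m=\lfloor\sqrt{B/(4p)}\rfloor$ be the largest transformer width within the budget. Throughout, $p\ge3$ and $2\le n\le m$. The restriction on $n$ costs only a constant factor, since no mixer fits the budget once $n\ge\sqrt8\,(m+1)$.

## 5. Separation-rank bounds

Set

$$K=2^{p-1},\qquad C=\frac{3^p-1}{2},\qquad \mu=\frac mK\min\{n,\sqrt{nK}\},\qquad \tau=\frac mC\min\{n,\sqrt C\}.$$

**Theorem 5.1.** *If $C\le nm$, then*

$$(\mu/4)^K\le\operatorname{inf-sep}(\mathcal F^{MM}_{B,p})\le\operatorname{sup-sep}(\mathcal F^{MM}_{B,p})\le(42\mu)^K,$$

$$(\tau/50)^C\le\operatorname{inf-sep}(\mathcal F^{T}_{B,p})\le\operatorname{sup-sep}(\mathcal F^{T}_{B,p})\le(6\tau)^C.$$

*Consequently, with absolute implied constants,*

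$$\Gamma=\frac{3^p-1}{2^p}\cdot\frac{\ln\tau+O(1)}{\ln\mu+O(1)}.$$

**Proof idea.** After two mixer layers, all entries are affine in $O(nw^2)$ common functions of $X_I$, whatever the permutations. A plain mixer matches the resulting bound by computing a power of a sum of fourth powers of norms. For transformers, six heads multiply a long periodic sequence of matrices. The functions of $X_J$ obtained in this way span a space that contains a large irreducible module. The proof is completed in Appendix E.

**Elementary operations bound.** Let $D(N,k)$ count the monomials of degree at most $k$ in $\lfloor N\rfloor$ variables. Put

$$\Lambda(x,y)=x\ln\Big(1+\frac yx\Big)+y\ln\Big(1+\frac xy\Big)=\int_0^x\!\!\int_0^y\frac{dt\,ds}{s+t}.$$

This function is increasing in both arguments and homogeneous of degree one. Since $s+t\le(1+s)(1+t)$,

$$\Lambda(x,y)\ge\ln(1+x)\ln(1+y).\tag{1}$$

**Lemma 5.2.** *Let $f$ be a polynomial in $X\in\mathbb R^{n\times w}$.*

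*(i) $\operatorname{sep}(f)$ is the dimension of the span of the functions $f(X_I,\cdot)$. It is also the rank of the coefficient matrix of $f$, whose rows and columns are indexed by monomials in $X_I$ and in $X_J$. It does not increase when $X_I$ and $X_J$ are restricted separately, or when $f$ is replaced by its top homogeneous part.*

*(ii) $D(N,k)\le e^{\Lambda(N,k)}$. If $0<k\le N$, then $D(N,k)\le(4N/k)^k$.*

*(iii) If $k$ is an integer and $\deg f\le2k+1$, then $\operatorname{sep}(f)\le2D(nw/2,k)$.*

*(iv) (Reznick [8].) For $a,b\in\mathbb R^w$, the part of $\|a+b\|^{2k}$ of degree $k$ in each of $a$ and $b$ has a nonsingular coefficient matrix, of order $d_k=\binom{w+k-1}{k}$.*

*Proof.* (i) A decomposition with $R$ terms confines the functions $f(X_I,\cdot)$ to a space of dimension $R$. Conversely, a basis of their span gives a decomposition. Monomials are linearly independent, so this span is the row space of the coefficient matrix. Restrictions preserve decompositions. The top part is the limit of $\varepsilon^{\deg f}f(X/\varepsilon)$ as $\varepsilon\to0$, and matrix rank cannot increase in a limit.

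(ii) For $0<z<1$ we have $D(N,k)\le z^{-k}(1-z)^{-N}$. For the first bound take $z=k/(N+k)$. For the second take $z=k/(2N)$ and use $1-z\ge4^{-z}$ on $[0,1/2]$.

(iii) Every monomial has degree at most $k$ in $X_I$ or in $X_J$. Group the monomials by such a factor.

(iv) For a standard Gaussian vector $g$, the polynomial $\|x\|^{2k}$ is a positive multiple of $\mathbb E\langle g,x\rangle^{2k}$. The part in question is thus a positive multiple of $\mathbb E[\langle g,a\rangle^k\langle g,b\rangle^k]$. Its coefficient matrix is the Gram matrix of nonzero multiples of the degree-$k$ monomials in $g$, so it is positive definite. $\square$

**MLP-mixer bounds.** The first two layers impose a restriction that the degree alone does not detect.

**Lemma 5.3.** *Fix a mixer of width $w$, its weights and a partition. There is a list of at most $6nw^2$ functions of $X_I$ such that every entry after the second layer is affine in these functions, with coefficients depending only on $X_J$.*

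**Theorem 5.4.** *Let $\mu_w=\frac wK\min\{n,\sqrt{nK}\}$, and consider mixers of depth $p\ge3$.*

*(a) If $K\le nw$, every mixer of width at most $w$ has $\operatorname{sup-sep}\le(7\mu_w)^K$.*

*(b) Every plain mixer of width $w$ has $\operatorname{inf-sep}\ge(\mu_w/4)^K$.*

*(c) Every mixer of width $w$ has $\ln\operatorname{sup-sep}\le\Lambda(nw/2,K)+\ln2$. If $K\ge n$, every plain mixer of width $w$ has*

$$\ln\operatorname{inf-sep}\ge\Big(1-\frac4{\ln(1+w)}\Big)\Lambda(nw/2,K).$$

*Proof.* See Appendix A for both statements. $\square$

**Remark 5.1.** At every depth $p\ge3$, permutations raise the log rank by a factor of at most $1+O(1/\ln w)$ as $w\to\infty$. For $K\le n$ this follows from (a) and (b), because $\mu_w\ge w$. For $K\ge n$ it follows from (c) and (1).

**Transformer bounds.** The leading constant of $\Gamma$ requires a construction that uses the full degree $3^p$. As in [4], we compute products in parallel blocks of channels. Periodicity keeps the number of blocks at six.

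**Lemma 5.5.** *Let $u$ be a power of $3$, possibly $1$. Split the channels into six equal blocks $Y_1,Y_2,Y_3,Y_4,Y_1^*,Y_4^*$. Write out $Y_1,Y_2,Y_3,Y_4$ a total of $u$ times and put a star on the first and last terms. Extend this list with period $4u$ to a sequence $\omega_1,\omega_2,\dots$. Then a six-head transformer of depth $p$ computes*

$$\omega_1\omega_2^\top\omega_3\omega_4^\top\cdots\omega_{3^p},$$

*and it can place any chosen column of this product in any chosen output channel.*

*Proof.* See Appendix B. $\square$

**Lemma 5.6.** *Let $1\le u\le s$, $r\ge0$ and $0\le j\le u$ be integers. For $M\in\mathbb R^{u\times u}$ and $z\in\mathbb R^u$ put*

$$F_z(M)=\big((M^u)_{11}\big)^r\,(M^jz)_1 .$$

*Let $z$, $L\in\mathbb R^{u\times s}$ and $R\in\mathbb R^{s\times u}$ vary. The functions $V\mapsto F_z(LVR)$, on the $s\times s$ matrices of rank at most $u$, span a space of dimension at least*

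$$\Big(\frac{s-u+1}{r+u}\Big)^{2(ur+j)}.$$

*Proof.* See Appendix C. $\square$

**Theorem 5.7.** *Every depth-$p$ transformer of width at most $m$ satisfies*

$$\ln\operatorname{sup-sep}\le\Lambda(nm/2,C)+\ln2.\tag{2}$$

*If $C\le nm$, every such transformer has $\operatorname{sup-sep}\le(6\tau)^C$, and one of them has $\operatorname{inf-sep}\ge(\tau/50)^C$.*

*Proof.* See Appendix D. $\square$

**Remark 5.2.** For $p>\log_3m$, the papers [2, 3] state upper bounds of order $pm$ on the log rank, up to logarithmic factors and independently of $n$. Theorem 5.7 is incompatible with those bounds for long real-valued sequences: with $n=m$ it gives log rank $\Omega(m^2)$ at depth $O(\ln m)$. None of our proofs uses them.

**Results.** We first record the leading constant of the gap, and then its dependence on depth.

**Conclusion 5.8.** *Let $m\to\infty$ with $n=m^{\gamma+o(1)}$ and $p=o(\ln m)$. Then*

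$$\Gamma=(1+o(1))\,\frac{2}{2+\gamma}\cdot\frac{3^p-1}{2^p}.$$

*In particular, for fixed $n$ and $p$ we have $\Gamma\to(3^p-1)/2^p$ as $B\to\infty$.*

**Conclusion 5.9.** *Fix $\varepsilon>0$ and let $m$ be large enough. Uniformly in $n\le m$:*

*(i) If $3^p\le(nm)^{1-\varepsilon}$, then $\Gamma=\Theta_\varepsilon((3/2)^p)$.*

*(ii) With $B=4pm^2$, we have $\sup_{p\ge3}\Gamma=\Theta\big((nm)^{1-\log_32}/\ln m\big)$. This order is attained at $3^p\asymp nm$.*

*(iii) If $2^p\ge(nm)^2$, then $\Gamma=O(1)$.*

*Proof.* See Appendix E for both conclusions. $\square$

By (iii), the bound $\Omega((3/2)^p)$ cannot hold without a restriction on the depth. Finally, we let the two depths differ.

**Proposition 5.10.** *Let $m\to\infty$.*

*(i) Let $q=\lceil p\log_23\rceil+1$. Uniformly in $p\ge3$ and $n\le m$,*

$$\ln\operatorname{inf-sep}(\mathcal F^{MM}_{B,q})\ge\big(\tfrac32-o(1)\big)\ln\operatorname{sup-sep}(\mathcal F^T_{B,p}).$$

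*A plain mixer achieves this bound.*

*(ii) If $3^p=o(nm)$ and $3\le q\le p\log_23-2$, then*

$$\ln\operatorname{sup-sep}(\mathcal F^{MM}_{B,q})\le(0.52+o(1))\ln\operatorname{inf-sep}(\mathcal F^T_{B,p}).$$

*Proof.* See Appendix F. $\square$

## 6. Conclusions and discussion

The gap of [1] has an explicit leading constant whenever $3^p=o(nm)$. It peaks when the degree of the transformer is comparable to the number of input entries, and is eventually bounded. Permutations do not reduce it to leading order. Multiplying the mixer depth by $\log_23$ and adding fewer than two layers reverses it, at the same budget.

These results concern the relaxed models of [1] and the exact separation rank. They do not imply that the deeper mixer can compute each function that the transformer computes. They also make no claim about training or about softmax attention. The depth needed for exact simulation at equal budget remains open.

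## References

[1] D. Navon and A. Bronstein. Transformer vs. MLP-Mixer: Exponential expressive gap for NLP problems. arXiv:2208.08191, 2022.

[2] Y. Levine, N. Wies, O. Sharir, H. Bata and A. Shashua. Limits to depth efficiencies of self-attention. NeurIPS, 2020. Extended version: arXiv:2006.12467.

[3] N. Wies, Y. Levine, D. Jannai and A. Shashua. Which transformer architecture fits my data? A vocabulary bottleneck in self-attention. ICML, 2021.

[4] K. Gai, X. Li and S. Zhang. Lie generation and optimal-depth representation for unnormalized linear attention. arXiv:2612.06913, 2026.

[5] I. Tolstikhin et al. MLP-Mixer: An all-MLP architecture for vision. NeurIPS, 2021.

[6] G. Beylkin and M. J. Mohlenkamp. Numerical operator calculus in higher dimensions. PNAS 99, 2002.

[7] N. Cohen and A. Shashua. Inductive bias of deep convolutional networks through pooling geometry. ICLR, 2017.

[8] B. Reznick. Sums of even powers of real linear forms. Mem. Amer. Math. Soc. 96, 1992.

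[9] F. Gesmundo and J. M. Landsberg. Explicit polynomial sequences with maximal spaces of partial derivatives and a question of K. Mulmuley. arXiv:1705.03866, 2017.

[10] J. Désarménien, B. Leclerc and J.-Y. Thibon. Hall–Littlewood functions and Kostka–Foulkes polynomials in representation theory. Sém. Lothar. Combin. 32, 1994.

[11] C. De Concini, D. Eisenbud and C. Procesi. Young diagrams and determinantal varieties. Invent. Math. 56, 1980.

[12] W. Fulton and J. Harris. *Representation Theory: A First Course*. Springer, 1991.

[13] F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[14] A. Vaswani et al. Attention is all you need. NeurIPS, 2017.

## Appendix A. Mixer bounds

**Proof of Lemma 5.3.** A first-layer pre-activation is a function of $X_I$ plus a function of $X_J$. Square it, add the residual term if present, and apply $\pi_2$. The entry in position $(i,j)$ then has the form

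$$\alpha'_{ij}+\alpha_{ij}\beta_{ij}+\beta'_{ij},\tag{3}$$

where $\alpha,\alpha'$ depend on $X_I$ and $\beta,\beta'$ on $X_J$. The second-layer pre-activation in position $(i,k)$ is therefore

$$\xi_{ik}(X_I)+\sum_j(W_2)_{jk}\,\alpha_{ij}\beta_{ij}+\eta_{ik}(X_J).$$

Its square, and any residual term of the form (3), are affine in the functions

$$\alpha_{ij},\quad\alpha'_{ij},\quad\xi_{ik},\quad\xi_{ik}^2,\quad\xi_{ik}\alpha_{ij},\quad\alpha_{ij}\alpha_{ij'}.$$

The two factors of each product share the row index $i$. So the list has at most $4nw+2nw^2\le6nw^2$ members. $\square$

**Proof of Theorem 5.4.**

*Upper bounds.* An output entry has degree at most $2K$. By Lemma 5.2(iii) its rank is at most $2D(nw/2,K)$, which gives the upper bound in (c). If $K\le nw$, this number is at most

$$2(4nw/K)^K\le(7nw/K)^K.$$

The entry is also a polynomial of degree at most $K/2$ in the second-layer entries. By Lemma 5.3 its rank is at most

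$$D(6nw^2,K/2)\le(48nw^2/K)^{K/2}\le\big(7w\sqrt{n/K}\big)^K.$$

These two estimates prove (a).

*The construction.* Put $\nu=n/2$ and $t=K/2$. Let $a_1,\dots,a_\nu$ be the tokens in $I$, and $b_1,\dots,b_\nu$ those in $J$. Choose $W_1$ so that $W_1X$ has the rows $a_i+b_i$ and $\nu$ zero rows. Let $W_2$ and $W_3$ be all-ones matrices, and let all later weights be identity matrices. Without residual connections, every output entry equals

$$f=\Big(\sum_{i=1}^\nu\|a_i+b_i\|^4\Big)^t=\sum_{|\theta|=t}\binom t\theta\prod_{i=1}^\nu\|a_i+b_i\|^{4\theta_i}.$$

With residual connections, $f$ is the top homogeneous part of every entry. By Lemma 5.2(i) it suffices to bound $\operatorname{sep}(f)$.

Let $c=\lfloor t/\nu\rfloor$ and $\mathcal T=\{\theta\in\{c,c+1\}^\nu:|\theta|=t\}$. This set is nonempty. For each $\theta\in\mathcal T$, keep the rows of the coefficient matrix that have degree $2\theta_i$ in every $a_i$. Keep the corresponding columns for the $b_i$.

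The block $(\theta,\theta')$ vanishes unless $4$ divides every $2\theta_i+2\theta_i'$, which forces $\theta=\theta'$. Each diagonal block is a positive multiple of a tensor product of matrices from Lemma 5.2(iv). Hence

$$\operatorname{sep}(f)\ge\sum_{\theta\in\mathcal T}\ \prod_{i=1}^\nu d_{2\theta_i}.\tag{4}$$

*Part (b).* If $K\le n$, the right side of (4) is

$$\binom\nu t\,d_2^{\,t}\ge\Big(\frac{nw^2}{2K}\Big)^{K/2}=(\mu_w/\sqrt2)^K.$$

If $K\ge n$, then $c\ge1$ and $2\theta_i\le4c\le4K/n$. Since $d_k\ge(w/k)^k$, each term of (4) is at least $(nw/(4K))^K=(\mu_w/4)^K$.

*Lower bound in (c).* Let $\ell=\ln(1+w)$. We may assume $\ell>4$. The standard entropy estimate [13, Ch. 10] gives $\binom{w+k}k\ge e^{\Lambda(w,k)}/\sqrt{8k}$ for $k\ge1$. Also $d_k\ge\binom{w+k}k/(1+k)$. With (1), these give

$$\ln d_k\ge\Lambda(w,k)-3\ln(1+k)\ge(1-3/\ell)\,\Lambda(w,k).$$

Fix $\theta\in\mathcal T$. The numbers $2\theta_i$ are at least $2$ and lie within $2$ of their mean $y=K/\nu$. For $k\ge2$,

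$$\partial_k^2\Lambda(w,k)=-\frac{w}{k(w+k)}\ge-\frac12.$$

Taylor's formula at $y$, together with $\Lambda(w,y)\ge\ell$, now yields

$$\sum_i\Lambda(w,2\theta_i)\ge\nu\Lambda(w,y)-\nu\ge(1-1/\ell)\,\Lambda(\nu w,K).$$

The claim follows from (4) and $(1-3/\ell)(1-1/\ell)\ge1-4/\ell$. $\square$

## Appendix B. Proof of Lemma 5.5

Cut the alternating product $\omega_1\omega_2^\top\omega_3\cdots$ into consecutive segments of $3^l$ factors. Let $Z^l_j$ be the product of segment $j$ if $j$ is odd, and its transpose if $j$ is even. Each $Z_j^l$ has the shape of one input block, $Z_j^0=\omega_j$, and

$$Z^{l+1}_j=\begin{cases}Z^l_{3j-2}\,(Z^l_{3j-1})^\top Z^l_{3j},&j\text{ odd},\\[2pt] Z^l_{3j}\,(Z^l_{3j-1})^\top Z^l_{3j-2},&j\text{ even}.\end{cases}$$

At each level there are at most six distinct expressions $Z^l_j$.

- If $3^l\ge u$, then $4\cdot3^l$ is a multiple of the period, so $Z_j^l$ depends only on $j\bmod4$.
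- If $3^l<u$, every period consists of an even number of whole segments. The first segments of the periods all agree, and so do the last ones. The remaining segments contain no star and depend only on $j\bmod 4$.

Suppose the six channel blocks hold the expressions of level $l$. A head can select three blocks as query, key and value, and write their product into a block of its own. Six heads therefore produce level $l+1$. After $p$ layers we have $Z_1^p$. The last output matrix can send any of its columns to any channel. $\square$

## Appendix C. Proof of Lemma 5.6

We take spans over $\mathbb C$, which does not change their dimension. For a partition $\lambda$ with at most $d$ rows, let $P^d_\lambda$ be the span of the entries of $S_\lambda(V)$. Here $S_\lambda$ is the Schur functor and $V$ is a $d\times d$ matrix of variables. We use the following classical facts [11, 12].

- The polynomial ring in $V$ is $\bigoplus_\lambda P_\lambda^d$, and $P_\lambda^d$ is homogeneous of degree $|\lambda|$. The summands are pairwise non-isomorphic irreducible modules for $GL_d\times GL_d$, acting by left and right multiplication. By Zariski density this also holds for the real groups.
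- The summands are orthogonal for Haar measure on the unitary group $U(d)$. For the rectangle $(t^d)$, with $d$ rows of length $t$, the summand is spanned by $\det^t$.
- The ideal generated by $P^d_\lambda$ is contained in $\bigoplus_{\lambda'\supseteq\lambda}P^d_{\lambda'}$.
- $\dim P_\lambda^d=\prod_{(a,b)\in\lambda}\big((d+b-a)/\operatorname{hook}(a,b)\big)^2$, where $a$ is the row and $b$ the column of a cell.

Put $t=r+1$ and $\Phi(M)=((M^u)_{11})^t$.

**Step 1: $\Phi$ has a nonzero component along $\det^t$.** We must show that

$$\int_{U(u)}\Phi(M)\,\overline{\det(M)}^{\,t}\,dM\ne0.$$

We may average $\Phi$ over unitary conjugations. This replaces it by the mean of $(v^*M^uv)^t$ over unit vectors $v$. By Schur's lemma, the mean is

$$\frac{\operatorname{tr}\operatorname{Sym}^t(M^u)}{\dim\operatorname{Sym}^t\mathbb C^u}=\frac{h_t(x_1^u,\dots,x_u^u)}{\dim\operatorname{Sym}^t\mathbb C^u},$$

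where the $x_i$ are the eigenvalues of $M$ and $h_t$ is the complete symmetric polynomial.

Let $\delta=(u-1,\dots,1,0)$. By character orthogonality and the Weyl character formula, the integral is a positive multiple of the coefficient of $x^{\delta+(t,\dots,t)}$ in

$$h_t(x_1^u,\dots,x_u^u)\sum_{\pi\in S_u}\operatorname{sgn}(\pi)\,x^{\pi\delta}.$$

A contributing term corresponds to a permutation $\pi$ and integers $\alpha_i\ge0$ with sum $t$ such that

$$u\alpha_i+(\pi\delta)_i=\delta_i+t\qquad\text{for all }i.$$

Division with remainder determines $\alpha_i$ and $(\pi\delta)_i$ uniquely. The remainders are distinct, so they do form a permutation of $\delta$. Summing the equations gives $\sum_i\alpha_i=t$. Exactly one term contributes, and the coefficient is $\pm1$. (This is the case of the rule in [10] that we need.)

**Step 2: some $F_z$ has a component inside the rectangle.** With $e_1,\dots,e_u$ the standard basis,

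$$\Phi(M)=\sum_{a=1}^uF_{e_a}(M)\,(M^{u-j})_{a1}.$$

By Step 1 and the fact about ideals, some $F=F_{e_a}$ has a nonzero component $F^\lambda\in P^u_\lambda$ with $\lambda\subseteq(t^u)$. Comparing degrees gives $|\lambda|=ur+j$.

**Step 3: the span contains a copy of $P^s_\lambda$.** First regard the functions $F_z(LVR)$ as polynomials on all $s\times s$ matrices. Their span is a $GL_s\times GL_s$ module.

Choose $L,R$ so that $LVR$ is the upper left $u\times u$ corner of $V$. By functoriality, $F^\lambda(LVR)$ is the component of $F(LVR)$ in $P^s_\lambda$. It is nonzero, so the span contains $P^s_\lambda$.

This component is nonzero at some matrix supported on the corner, and such a matrix has rank at most $u$. The elements of $P^s_\lambda$ that vanish on all matrices of rank at most $u$ therefore form a proper submodule, which must be zero. So the dimension in the lemma is at least $\dim P_\lambda^s$.

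Every cell of $\lambda$ satisfies $s+b-a\ge s-u+1$ and has hook length at most $t+u-1=r+u$. The dimension formula finishes the proof. $\square$

## Appendix D. Proof of Theorem 5.7

Fix a partition and an output row $i$. Exchanging the halves if necessary, assume $i\in I$.

**Upper bounds.** The output has degree at most $2C+1$, so Lemma 5.2 gives (2). For $C\le nm$ it also bounds the rank by

$$2(4nm/C)^C\le(6nm/C)^C.$$

For the other estimate, let $G=X^\top X=G_I+G_J$, where $G_I=X_I^\top X_I$ and $G_J=X_J^\top X_J$. As in [2, 4], the state after $l$ layers is $XP_l(G)$ for a matrix-valued polynomial $P_l$. Indeed, substitution in Definition 3.2 preserves this form and gives $\deg P_{l+1}\le3\deg P_l+1$. Thus $\deg P_p\le C$.

An entry in row $i$ is therefore a linear combination of products of three factors: a coordinate of token $i$, a monomial in $G_I$, and a monomial in $G_J$. Either the monomial in $G_J$ has degree at most $C/2$, or the monomial in $G_I$ has degree at most $(C-1)/2$. Grouping terms accordingly bounds the rank by

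$$D\big(m^2,\tfrac C2\big)+m\,D\big(m^2,\tfrac{C-1}2\big)\le(1+\sqrt C)\Big(\frac{8m^2}C\Big)^{C/2}\le\Big(\frac{6m}{\sqrt C}\Big)^C.$$

Here we used $(C/(C-1))^{(C-1)/2}\le\sqrt e$ and $1+\sqrt C\le2^C$. The two estimates give $(6\tau)^C$.

**Lower bound.** If $\tau\le50$, it suffices that the outputs are nonzero, which holds at width one. Assume $\tau>50$ and put $v=\min\{n,\sqrt C\}\ge2$. Since $\tau=mv/C\le m/v$, we have $m>50v$.

Let $u$ be the largest power of $3$ with $u\le v/2$, and let $s=\lfloor m/6\rfloor-1$. Then $u>v/6$ and

$$s-u+1\ge m/6-v\ge m/7.\tag{5}$$

In particular $u\le s$.

Use Lemma 5.5 at width $6(s+1)\le m$. Choose $u$ tokens in $I$, the first being $i$, and $u$ tokens in $J$. Restrict the input as follows, with all unspecified entries zero.

- On the chosen tokens of $I$, set $Y_1=(L\mid z)$ and $Y_4=(R^\top\mid0)$. Set $Y_1^*=EY_1$ and $Y_4^*=EY_4$, where $E=e_1e_1^\top$.
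- On the chosen tokens of $J$, set $Y_2=(P\mid0)$ and $Y_3=(Q\mid0)$, with $P,Q\in\mathbb R^{u\times s}$.

The matrix $V=P^\top Q$ ranges over all $s\times s$ matrices of rank at most $u$. On the chosen tokens of $I$,

$$Y_1Y_2^\top Y_3Y_4^\top=LVR=:M,$$

and one period of the product equals $EM^uE=(M^u)_{11}E$.

*Even $C$.* Write $C/2=ur+j$ with $0\le j<u$. The product has $4(ur+j)+1$ factors, and its row $i$ is

$$\big((M^u)_{11}\big)^r\,e_1^\top M^j\,(L\mid z).$$

The last entry is $F_z(LVR)$. Put $\rho=(s-u+1)/(r+u)$. By Lemmas 5.2(i) and 5.6, this entry has rank at least $\rho^C$.

*Odd $C$.* Write $(C+1)/2=ur+j$ with $1\le j\le u$, and define $\rho$ by the same formula. The product has $4(ur+j)-1$ factors, and its row $i$ is

$$\big((M^u)_{11}\big)^r\,e_1^\top M^{j-1}\,(LV\mid0).$$

Combining its first $s$ entries with the coefficients $Rz$ gives $F_z(LVR)$. These coefficients do not depend on $V$. The space in Lemma 5.6 is thus contained in the sum of the $s$ spans that Lemma 5.2(i) associates with those entries. One of the entries has rank at least $\rho^{C+1}/s$.

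In both cases $r\le C/(2u)\le3C/v$ and $u\le C/(2v)$. By (5), $\rho\ge\tau/25$. Since $C\ge13$, also

$$\frac\rho s\ge\frac{6v}{25C}\ge2^{-C}.$$

So in both cases some entry of row $i$ has rank at least $(\tau/50)^C$. Lemma 5.5 lets us place it in any output channel. The architecture does not depend on the row, the channel or the partition, so the bound holds for its $\operatorname{inf-sep}$. $\square$

## Appendix E. The gap at equal depth

**Proof of Theorem 5.1.** The transformer bounds are Theorem 5.7. Since $n\le m$, a plain mixer of width $m$ fits the budget, and Theorem 5.4(b) gives the mixer lower bound.

A mixer of depth $q\ge3$ and width $w$ within the budget satisfies $qw^2/3\le B<4p(m+1)^2\le9pm^2$. Hence

$$w\le6m\sqrt{p/q}.\tag{6}$$

For $q=p$, Theorem 5.4(a) with $w=6m$ gives the upper bound. The formula for $\Gamma$ follows from $C/K=(3^p-1)/2^p$. $\square$

**Proof of Conclusion 5.8.** For large $m$ we have $C\le nm$. Moreover

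$$\ln\tau=\ln m+O(p),\qquad \ln\mu=\ln m+\tfrac12\ln n+O(p).$$

Substitute these in Theorem 5.1. $\square$

**Proof of Conclusion 5.9.** Suppose first that $C\le nm$. From $n\le m$ and $K\le C$ we get

$$\sqrt{nm/C}\le\tau\le nm/C,\qquad\sqrt{nm/K}\le\mu\le nm/K.\tag{7}$$

Also $K=\frac12(2C+1)^{\log_32}\le(nm)^{\log_32}$. The denominator of $\Gamma$ is therefore $\Theta(K\ln m)$ throughout this range.

(i) By (7), $\ln\tau=\Theta_\varepsilon(\ln m)$, and Theorem 5.1 applies.

(ii) Let $p_0$ be the largest depth with $C\le nm$. Put $K_0=2^{p_0-1}$ and $\Gamma_0=nm/(K_0\ln m)$. Then $3^{p_0}\asymp nm$ and $K_0\asymp(nm)^{\log_32}$, so $\Gamma_0$ has the claimed order.

At $p=p_0-9$, (7) gives $\tau\ge3^{9/2}>100$. Theorem 5.1 then gives $\Gamma=\Omega(\Gamma_0)$.

At $p=p_0-k$ with $k\ge0$, we have $\ln(6\tau)=O(1+k)$. Thus $\Gamma=O\big((1+k)(2/3)^k\,\Gamma_0\big)=O(\Gamma_0)$.

Now let $p=p_0+k$ and $N=nm/2$. By (2), the numerator of $\Gamma$ is at most

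$$\ln2+N+N\ln(1+C/N)=O\big((1+k)\,nm\big).$$

For large $m$ we have $K_0\ge n$, so by Theorem 5.4(c) the denominator is at least $\frac12\Lambda(N,2^kK_0)$. The derivative of $\Lambda(N,y)$ with respect to $\ln y$ is $y\ln(1+N/y)$. This derivative increases with $y$ and is at most $\Lambda(N,y)$. Hence

$$\Lambda(N,2^kK_0)\ge(1+k\ln2)\,K_0\ln(1+N/K_0)=\Omega\big((1+k)K_0\ln m\big).$$

Again $\Gamma=O(\Gamma_0)$.

(iii) By (2), the numerator is $O(Np)$. By Theorem 5.4(c), the denominator is at least $\frac12N\ln(K/N)\ge\frac14Np\ln2$. $\square$

## Appendix F. Proof of Proposition 5.10

Put $K'=2^{q-1}$.

**(i)** We have $3^p\le K'<2\cdot3^p$, so $2C<K'<5C$. Also $q\le2p$. This follows from $q<p\log_23+2$ when $p\ge5$, and $q=6,8$ for $p=3,4$.

Take a plain mixer of depth $q$ and width $w=\lceil3m/2\rceil$. Since $w^2\le3m^2$, it has at most $p(n^2+w^2)\le4pm^2\le B$ parameters.

If $C\le n$, then $\tau=m/\sqrt C\ge\sqrt m$. By Theorem 5.4(b), the mixer has $\ln\operatorname{inf-sep}\ge2C\ln(\tau/20)$ for large $m$. Every transformer in the class has $\ln\operatorname{sup-sep}\le C\ln(6\tau)$. The ratio is at least $2-o(1)$.

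If $C>n$, then $K'\ge n$. By Theorem 5.4(c) and the monotonicity and homogeneity of $\Lambda$, the mixer has

$$\ln\operatorname{inf-sep}\ge(1-o(1))\,\Lambda(nw/2,K')\ge\big(\tfrac32-o(1)\big)\,\Lambda(nm/2,C).$$

Compare this with (2), where the term $\ln2$ is negligible by (1).

**(ii)** Here $K'\le3^p/8\le0.26\,C$, because $C\ge13$. By (6), all mixers in the class have width at most $w=6m\max\{1,\sqrt{p/q}\}$. Theorem 5.4(a) bounds their $\ln\operatorname{sup-sep}$ by

$$K'\ln\frac{7nw}{K'}=K'\ln\frac{nm}C+K'\ln\frac{42C}{K'}+K'\ln\max\{1,\sqrt{p/q}\}.$$

By (7), the first term is at most $0.52\,C\ln\tau$. The second is $O(C)$. The third vanishes unless $q<p$, in which case it is at most $2^p\ln p=O(C)$.

On the transformer side, $\ln\operatorname{inf-sep}(\mathcal F^T_{B,p})\ge C\ln\tau-O(C)$. Since $3^p=o(nm)$, (7) gives $\tau\to\infty$, and the claim follows. $\square$
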